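# Concavity of the canonical conditioner for every Euclidean norm: convex polynomials in at least three variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The canonical conditioner of a convex function is its best error bound. It need not be concave, and its concavity depends on the norm in which the error is measured. We ask when it is concave for every Euclidean norm, that is, after every linear change of variables. We answer this question for convex polynomials in $n\ge 3$ variables with a unique minimizer, placed at the origin. There are exactly two cases. In the first, the polynomial is a function of one homogeneous polynomial. In the second, it is a polynomial in two quadratic forms, or in a quadratic and a linear form, and satisfies a two-dimensional convexity condition. For even polynomials and concavity at all levels, this condition is a $2\times2$ matrix inequality. Concavity on a single interval of levels, common to all the norms, already forces the algebraic structure. A rational example shows that the classification does not extend to analytic functions.

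**Keywords:** Canonical conditioner, Error bounds, Desingularizing function, Convex polynomials, Hidden convexity.

**Mathematics Subject Classification:** 90C25, 90C31, 52A41, 14P10

## 1 Introduction

Error bounds convert information on the values of an objective into information on the distance to its solutions. For a convex function $f$ with $\min f=0$ and solution set $S$, the best one is the *canonical conditioner* [2, 17]

$$\mu_f(t)=\sup\{d(x,S):\ f(x)\le t\}. \tag{1}$$

Concavity of an error bound matters in the analysis of descent methods. Bolte, Nguyen, Peypouquet and Suter [7] showed that a smooth concave error bound with moderate behaviour is, up to a constant, a desingularizing function in the Kurdyka–Łojasiewicz inequality. Wang and Wang [19] identified the smallest concave desingularizing function, which in general differs from $\mu_f$. Balhag and Jourani [3] study $\mu_f$ itself. Their analysis of inertial methods assumes that the conditioner of $H(x,y)=f(x)+\frac12\|x-y\|^2$ is concave on an interval containing the initial value. They show that $\mu_f$ can fail to be concave, and they ask for conditions on $f$ that ensure concavity.

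The function (1) depends on the norm as well as on $f$. By contrast, the usual hypotheses on an objective, such as smoothness, strong convexity or being a polynomial, survive every linear change of variables. A hypothesis of this kind can give concavity for one Euclidean norm only if it gives it for all of them. This leads to the question of this paper:

*For which convex functions is $\mu_f$ concave for every Euclidean norm?*

Functions with homothetic sublevel sets are obvious examples. A second family comes from the hidden convexity of quadratic forms, which goes back to Dines [10] and Brickman [8] and underlies the S-lemma [18] and Yuan's lemma [20]; see also [4, 12, 14]. We prove that, among convex polynomials in $n\ge3$ variables with a unique minimizer, there is nothing else. With the minimizer at the origin, such a polynomial must have one of the forms

$$f=\theta(g),\qquad f=P(q_1,q_2),\qquad f=P(q_1,\ell),$$

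where $\theta$ and $P$ are polynomials, $g$ is a homogeneous polynomial, $q_1,q_2$ are quadratic forms and $\ell$ is linear. We also determine which polynomials of these forms have the property.

The sufficiency part is a variation on the classical arguments just cited, and the main contribution is the necessity. The closest converse results known to us concern rank-one generated cones [1, 5, 13] and joint ranges of three forms [14]. They start from data that are already quadratic. Here $f$ has arbitrary degree, and the two quadratic forms are recovered from the concavity of the error bounds alone.

The paper is organized as follows. Section 2 contains notation and three lemmas. In Section 3 we treat arbitrary norms, give a sufficient condition for Euclidean norms, and state the classification (Theorem 3.3) with its consequences. Section 4 proves the necessity.

## 2 Notation and preliminaries

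We identify a symmetric matrix $A$ with the form $A[x]=\langle Ax,x\rangle$, extended bilinearly to $\mathbb C^n$. A *pencil* is a two-dimensional space of quadratic forms. Hyperplanes pass through the origin. A symmetric set is *connected up to sign* if it has no nonempty proper symmetric subset that is relatively open and closed.

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and

$$f(0)=0<f(x)\qquad\forall x\neq0. \tag{2}$$

Thus $C_t=[f\le t]$ is compact, with boundary $X_t=[f=t]$. For $A\succeq0$ we put

$$\mu_A(t)=\max_{x\in C_t}\sqrt{A[x]},$$

and we denote the set of maximizers by $S_A(t)$. If $A\ne0$, then $S_A(t)\subset X_t$. If $A\succ0$, then $\mu_A$ is the conditioner (1) for the norm $\sqrt{A[\cdot]}$. The letter $I$ denotes a nonempty open subinterval of $(0,+\infty)$.

**Definition 2.1** *The function $f$ has property (C) on $I$ if $\mu_A$ is concave on $I$ for every $A\succ0$.*

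By passing to the limit, $\mu_A$ is then concave on $I$ for every $A\succeq0$.

We use the following standard facts.

- **(F1)** If $\pi$ is a semialgebraic map defined on $E$, the sets $E_k=\{w:\dim\pi^{-1}(w)=k\}$ are semialgebraic, and $\dim E=\max_k(k+\dim E_k)$ over the nonempty $E_k$, $k\ge0$. The critical values of a polynomial map into $\mathbb R^2$ form a semialgebraic set of dimension at most one [6].
- **(F2)** If $n\ge3$ and two real quadratic forms have no common real zero except $0$, some linear combination of them is positive definite [9].
- **(F3)** If two coprime polynomials on $\mathbb C^n$ have independent differentials on a dense subset of their common zero set, they generate a radical ideal [11, Theorem 18.15].

When $f$ is $\mathcal C^1$, we set $e(x)=\langle\nabla f(x),x\rangle$. By convexity, $e\ge f$. The first assertion below is a version for seminorms of the derivative formula in [3, Theorem 3.8].

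**Lemma 2.2** *Let $f$ be $\mathcal C^1$, let $0\ne A\succeq0$, and suppose that $\mu_A$ is concave on $I$. For $t\in I$ and $x,y\in S_A(t)$ we have $\mu_A'(t)=\mu_A(t)/e(x)$, and*

$$f(x)=f(y),\qquad e(x)=e(y),\qquad\langle\nabla f(x),y\rangle=\langle\nabla f(y),x\rangle. \tag{3}$$

**Proof.** Let $c$ be a supergradient of $\mu_A$ at $t$. For $\lambda$ near $1$,

$$\lambda\mu_A(t)\le\mu_A(f(\lambda x))\le\mu_A(t)+c\,(f(\lambda x)-t),$$

with equality at $\lambda=1$. Hence $c\,e(x)=\mu_A(t)$. This gives the derivative and $e(x)=e(y)$. The last identity follows from the Lagrange condition $\nabla f(x)=e(x)Ax/\mu_A(t)^2$. ⊠

We call a level $t>0$ *ordinary* if $e$ is not constant on $X_t$.

**Lemma 2.3** *Let $n\ge2$ and let $f$ be a polynomial. Either $f=\theta(g)$ for a univariate polynomial $\theta$ and a homogeneous polynomial $g$, or the ordinary levels form a dense open subset of $(0,+\infty)$.*

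**Proof.** Openness is clear. If some interval contains no ordinary level, then $df\wedge de$ vanishes on an open set, hence everywhere. Since the $X_t$ are connected, $e=\eta(f)$ with $\eta$ smooth on $(0,+\infty)$. The equation $\lambda\partial_\lambda f(\lambda x)=\eta(f(\lambda x))$ shows that $f(\lambda x)$, for $\lambda>0$, does not depend on $x\in X_1$.

The homogeneous components of $f$ are therefore $c_k\gamma^k$, where $\gamma$ is the gauge of $C_1$. Let $d=\gcd\{k:c_k\ne0\}$. Then $g=\gamma^d$ is a rational function, and one of its powers is a polynomial. So $g$ is a polynomial and $f=\theta(g)$. ⊠

The last lemma is an extremal problem of the type introduced by John [15]. Let $G$ be the square of a norm on $\mathbb R^2$. For a quadratic form $B\ge G$, let $\mathcal T(B)$ be the set of unit vectors $\xi$ with $B[\xi]=G(\xi)$. Two independent vectors in the same set $\mathcal T(B)$ form a *contact pair*.

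**Lemma 2.4**

1. *The form $B$ is determined by $G$ and by any one of its contact pairs.*
2. *For $Y\succ0$, the problem $\min\{\operatorname{tr}(BY):B\ge G\}$ has a unique solution $B(G,Y)$. Among feasible $B$ it is characterized by $Y\in\operatorname{cone}\{\xi\xi^{\mathsf T}:\xi\in\mathcal T(B)\}$. It depends continuously on $(G,Y)$, with uniform convergence of $G$ on the unit circle.*
3. *There are infinitely many contact pairs.*

**Proof.** 1. At $\xi\in\mathcal T(B)$ the convex function $G$ is touched from above by a smooth function. It is thus differentiable there, and $2B\xi=\nabla G(\xi)$.

2. A solution exists by coercivity, and the stated condition is the Karush–Kuhn–Tucker condition. Write $Y=\sum\lambda_i\xi_i\xi_i^{\mathsf T}$ with $\lambda_i>0$ and $\xi_i\in\mathcal T(B)$. Every other solution also touches $G$ at the $\xi_i$, which span $\mathbb R^2$, so it equals $B$. Continuity follows from uniqueness, local boundedness of the solutions, and continuity of the optimal value.

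3. If $B(G,\cdot)$ is constant, item 2 shows that its contact set is the whole circle. Otherwise it takes infinitely many values, and item 1 applies. ⊠

## 3 Functions with a concave conditioner

### 3.1 Arbitrary norms

If all norms are allowed, the answer is elementary.

**Proposition 3.1** *The function $\mu_f$ is concave on $I$ for every norm on $\mathbb R^n$ if and only if $\operatorname{conv}(C_t\cup-C_t)=r(t)K$ for $t\in I$, with a fixed set $K$ and a positive concave function $r$.*

**Proof.** The condition is clearly sufficient. For the converse, concavity passes to seminorms by taking limits. So $k_u(t)=\max_{C_t}|\langle u,\cdot\rangle|$ and $\max(k_u,\lambda k_v)$ are concave on $I$ for all $u,v\ne0$ and $\lambda>0$. At a point $t$ where $k_u$ and $k_v$ are differentiable, the choice $\lambda=k_u(t)/k_v(t)$ forces $k_u'(t)=\lambda k_v'(t)$. The locally Lipschitz function $k_u/k_v$ is therefore constant. Since $u\mapsto k_u(t)$ is the support function of $\operatorname{conv}(C_t\cup-C_t)$, the result follows. ⊠

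### 3.2 A sufficient condition for Euclidean norms

The next proof adapts the connectedness argument behind Yuan's lemma [20] to a curve of forms.

**Proposition 3.2** *Let $Q_\sigma\succeq0$ and $r_\sigma(t)>0$ depend continuously on $\sigma\in[0,1]$, and put $K_t=\{x:Q_\sigma[x]\le r_\sigma(t)\ \forall\sigma\}$. Suppose that*

1. *$C_t\subset K_t\subset\operatorname{conv}(C_t\cup-C_t)$ for all $t\in I$;*
2. *$\sigma\mapsto Q_\sigma[x]-r_\sigma(t)$ is concave for all $x$ and all $t\in I$;*
3. *$\sqrt{r_\sigma}$ is concave on $I$ for all $\sigma$.*

*Then $f$ has property (C) on $I$.*

**Proof.** Let $A\succ0$ and $\kappa_\sigma=\inf\{\kappa>0:A\preceq\kappa^2Q_\sigma\}\in(0,+\infty]$. It suffices to prove that

$$\mu_A(t)=\min_\sigma\kappa_\sigma\sqrt{r_\sigma(t)}\qquad\forall t\in I.$$

The inequality $\le$ is clear. For the other one, fix $t$ and scale $A$ so that $\mu_A(t)=1$. Then $\max_{K_t}A[\cdot]=1$.

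For $x$ in the ellipsoid $\mathcal E=\{A[\cdot]=1\}$, the set $J(x)=\{\sigma:Q_\sigma[x]\ge r_\sigma(t)\}$ is a closed interval. It is nonempty because $x\notin\operatorname{int}K_t$. A point $\sigma$ common to all the $J(x)$ gives $A\preceq Q_\sigma/r_\sigma(t)$, which is what we need.

Suppose that there is no such point. Then every set $O_\sigma=\{x\in\mathcal E:Q_\sigma[x]<r_\sigma(t)\}$ is nonempty. It is connected up to sign, as one sees by diagonalizing $Q_\sigma-r_\sigma(t)A$. It is also the disjoint union of the two symmetric, relatively closed sets on which $J(x)$ meets $[0,\sigma]$ and $[\sigma,1]$, respectively. So one of these two sets is empty. Consequently the relatively open sets

$$\bigcup_{x\in\mathcal E}[0,\min J(x))\qquad\text{and}\qquad\bigcup_{x\in\mathcal E}(\max J(x),1]$$

partition $[0,1]$. The first contains $0$ and the second contains $1$, a contradiction. ⊠

### 3.3 Characterization for polynomials

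Given linearly independent quadratic forms $q_1\succ0$ and $q_2$, we write

$$\mathbf q=(q_1,q_2),\qquad\Lambda=\mathbf q(\mathbb R^n),\qquad D_t=\mathbf q(C_t)-\Lambda\subset\mathbb R^2 .$$

In suitable coordinates,

$$q_1=\sum x_i^2,\qquad q_2=\sum\lambda_ix_i^2,\qquad\lambda_1\le\dots\le\lambda_n,\quad\lambda_1<\lambda_n. \tag{4}$$

Thus $\Lambda$ is the closed sector generated by $(1,\lambda_1)$ and $(1,\lambda_n)$. Its dual cone $\Lambda^*$ consists of the $\alpha$ for which $Q_\alpha=\alpha_1q_1+\alpha_2q_2$ is positive semidefinite.

We can now state the main result.

**Theorem 3.3** *Let $n\ge3$ and let $f$ be a convex polynomial satisfying (2). Then $f$ has property (C) on $I$ if and only if one of the following holds.*

1. *$f=\theta(g)$, where $\theta$ is a univariate polynomial and $g$ is a homogeneous polynomial.*
2. *There are independent quadratic forms $q_1\succ0$, $q_2$ and a polynomial $P$ such that*
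$$f=P(q_1,q_2),\qquad\text{or}\qquad f=P(q_1,\ell)\ \text{ with $\ell$ linear and }q_2=\ell^2, \tag{5}$$
*and moreover*
   - *(a) the planar set $D_t$ is convex for every $t\in I$;*
   - *(b) for every $\alpha\in\Lambda^*$, the function $\mu_{Q_\alpha}(t)=\big(\max_{a\in D_t}\langle\alpha,a\rangle\big)^{1/2}$ is concave on $I$.*

**Proof of the sufficiency.** In case 1, $g$ vanishes only at the origin, and $C_t=r(t)C_1$. The function $r$ is concave, being the inverse of $\lambda\mapsto f(\lambda x)$ for $x\in X_1$. Proposition 3.1 applies.

In case 2, relation (5) gives

$$\mathbf q(x)=\mathbf q(y)\ \Longrightarrow\ f(x)\in\{f(y),f(-y)\}. \tag{6}$$

Let $K_t=\mathbf q^{-1}(D_t)\supset C_t$. If $x\in K_t$, then $\mathbf q(x)+\mathbf q(y)\in\mathbf q(C_t)$ for some $y$. In the coordinates (4), all the points $(\pm\sqrt{x_i^2+y_i^2})_i$ lie in $C_t\cup-C_t$ by (6), and $x$ lies in their convex hull.

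Since $D_t$ is closed and convex,

$$K_t=\{x:\ Q_\alpha[x]\le\mu_{Q_\alpha}(t)^2\quad\forall\alpha\in\Lambda^*\}.$$

Let $\alpha$ run over a segment generating $\Lambda^*$. As $\mu_{Q_\alpha}(t)^2$ is convex in $\alpha$, Proposition 3.2 applies. ⊠

The necessity is proved in Section 4. We first draw some consequences.

**Corollary 3.4** *Let $f$ be as in Theorem 3.3, and suppose that $f$ is even. Then $f$ has property (C) on $(0,+\infty)$ if and only if $f=\theta(g)$ as in case 1, or $f=P(q_1,q_2)$ with independent forms $q_1\succ0$, $q_2$ and*

$$2\langle\nabla P(a),a\rangle\,\nabla^2P(a)+\nabla P(a)\nabla P(a)^{\mathsf T}\succeq0\qquad\forall a\in\Lambda. \tag{7}$$

**Proof.** An even polynomial in $(q_1,\ell)$ is a polynomial in $(q_1,\ell^2)$. So let $f=P(q_1,q_2)$. We show that (a) and (b) together are equivalent to (7).

In the coordinates (4), $f$ is convex and even in each variable, hence nondecreasing in each $|x_i|$. It follows that $\nabla P(\Lambda)\subset\Lambda^*$ and $D_t\cap\Lambda=\mathbf q(C_t)=\Lambda\cap[P\le t]$. Thus (a) means that $P$ is quasiconvex on $\Lambda$. Put $\rho(a)=\langle\nabla P(a),a\rangle$, so that $\rho(\mathbf q(x))=e(x)/2>0$ for $x\ne0$.

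Assume (a) and (b). Let $a\in\operatorname{int}\Lambda$, $\alpha=\nabla P(a)$, $t=P(a)$ and $\rho=\rho(a)$. By quasiconvexity, $a$ maximizes $\langle\alpha,\cdot\rangle$ on $\mathbf q(C_t)$. So $\mu_{Q_\alpha}(t)=\sqrt\rho$, and Lemma 2.2 gives $\mu_{Q_\alpha}'(t)=1/(2\sqrt\rho)$. For $b$ near $a$,

$$\sqrt{\langle\alpha,b\rangle}\le\mu_{Q_\alpha}(P(b))\le\sqrt\rho+\frac{P(b)-t}{2\sqrt\rho},$$

with equality at $b=a$. Comparing the Hessians of the two outer terms at $a$ gives (7).

Assume now (7). The Hessian of $\exp(kP)$ is positive semidefinite at the points of $\Lambda$ where $2k\rho\ge1$. Hence $\exp(kP)$ is convex on any given compact convex subset of $\Lambda\setminus\{0\}$ when $k$ is large. This proves (a).

For (b) we may take $\alpha\in\operatorname{int}\Lambda^*$. We must show that the continuous function

$$\varphi(r)=\mu_{Q_\alpha}^{-1}(r)=\min\{P(a):a\in\Lambda,\ \langle\alpha,a\rangle=r^2\}$$

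is convex. Fix $r>0$. The minimizers form a point or a segment. In the second case, for large $k$, the positive semidefinite Hessian of $\exp(kP)$ annihilates the direction of the segment. So $\nabla P$ and $\rho$ are constant on the set of minimizers.

For any $k>1/(2\rho)$, the function $\exp(kP)$ is then convex on a convex neighbourhood of this set in $\Lambda$. That neighbourhood contains the minimizers $a'$ for $r'$ near $r$. If $a$ is a minimizer for $r$, its optimality gives $\langle\nabla P(a),a'\rangle\ge\rho\,r'^2/r^2$. Therefore

$$\varphi(r')-\varphi(r)\ge\frac1k\log\Big(1+k\rho\Big(\frac{r'^2}{r^2}-1\Big)\Big).$$

The second derivative of the right side at $r'=r$ is $2\rho(1-2k\rho)/r^2$, which tends to $0$ as $k\downarrow1/(2\rho)$. So the lower symmetric second derivative of $\varphi$ is nonnegative everywhere, and $\varphi$ is convex by Schwarz's theorem. ⊠

For the regularization $H$ of [3], the theorem leaves very little room.

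**Corollary 3.5** *Let $n\ge2$ and let $f$ be a convex polynomial satisfying (2). If $H(x,y)=f(x)+\frac12\|x-y\|^2$ has property (C) on some interval, as a function on $\mathbb R^{2n}$, then $f=q+\theta(g)$. Here $q$ is a quadratic form, $\theta$ is a univariate polynomial, and $g$ is a linear or quadratic form.*

**Proof.** Use the variables $x$ and $v=x-y$, and apply Theorem 3.3 to $H$. In case 1, setting $x=0$ shows that $H$ has degree two.

In case 2, each nonzero homogeneous component of $H$ of degree at least three is a product of complex combinations of $q_1,q_2$, and possibly of $\ell$. These components do not depend on $v$, so neither do their factors. Since $q_1$ depends on $v$, the combinations independent of $v$ are the multiples of a single real form. That form is $\ell^2$ if $\ell$ occurs as a factor. So all these components are multiples of powers of one linear or quadratic form. ⊠

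**Example 3.6** Let $n\ge3$.

1. The strongly convex polynomial $\|x\|^2+\sum x_i^4$ has property (C) on no interval. Its quartic part is not a multiple of $\|x\|^4$, which excludes case 1. It is irreducible over $\mathbb C$, which excludes (5).
2. For small $|\varepsilon|$, the polynomial $\|x\|^2+\|x\|^4+\varepsilon x_1^2x_2^2$ is convex. Take $q_1=\|x\|^2$ and $q_2=x_1x_2$. If $\varepsilon\ge0$, then $P$ is convex and (7) holds. If $\varepsilon<0$, then (7) fails at $a=(1,0)$. Since the factors of the quartic part determine the pencil, property (C) on $(0,+\infty)$ holds exactly when $\varepsilon\ge0$.
3. The second form in (5) does occur. For $f=\|x\|^2+x_1^4+x_1^5+x_1^6$ and $\mathbf q=(\|x\|^2,x_1^2)$, the sets $\mathbf q(C_t)$ are the sublevel sets in $\Lambda$ of the convex function $a_1+a_2^2-a_2^{5/2}+a_2^3$. So (a) and (b) hold on $(0,+\infty)$.

**Remark 3.7**

1. For a polynomial $f$ and a fixed $A\succ0$, the function $\mu_A$ is semialgebraic and $\mu_A(t)/t$ is nonincreasing. Hence $\mu_A$ is concave on some interval $(0,r_A)$. Theorem 3.3 says exactly when $r_A$ can be chosen independently of $A$.
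2. If a convex polynomial attains its minimum, its solution set is an affine subspace, and the polynomial is constant in the directions of that subspace. Passing to the quotient, the theorem applies whenever the solution set has codimension at least three.
3. The theorem fails for analytic functions. For $n\ge3$, consider
$$f(x)=\|x\|^2+\frac{x_1^4}{1+x_1^2+x_2^2}=\max_{\sigma\in[0,1]}\big(Q_\sigma[x]-\sigma^2\big),$$
where $Q_\sigma[x]=\|x\|^2+2\sigma x_1^2-\sigma^2(x_1^2+x_2^2)\ge0$. This function is convex, and Proposition 3.2 with $r_\sigma(t)=t+\sigma^2$ gives property (C) on $(0,+\infty)$. Its first three Taylor terms $\|x\|^2$, $x_1^4$ and $-x_1^4(x_1^2+x_2^2)$ are functionally independent. So $f$ is not a function of one or two homogeneous polynomials.

## 4 Necessity of the two structures

In this section $n\ge3$, and $f$ is a convex polynomial that satisfies (2), has property (C) on $I$, and is not of the form $\theta(g)$. By Lemma 2.3, the ordinary levels are open and dense.

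We first show that many pairs satisfy (3). This forces $\nabla f$ to be linear along the fibres of $(f,e)$, which are then intersections of two quadrics. Finally we use the complex points of these fibres to show that all the quadrics belong to one pencil.

### 4.1 Pairs of farthest points

Let $\mathcal P$ be the set of pairs $(x,y)$ with independent gradients $\nabla f(x),\nabla f(y)$ such that $x,y\in S_A(t)$ for some $0\ne A\succeq0$ and some ordinary $t\in I$. This set is semialgebraic, and its elements satisfy (3).

**Lemma 4.1**

1. *We have $\dim\mathcal P\ge2n-2$.*
2. *Let $\mathbf q$ be a pair of quadratic forms, let $Q\succ0$, and let $t_0\in I$ be ordinary. If $\mathbf q(S_Q(t_0))$ is finite and has at least two points, then $\{(x,y)\in\mathcal P:\mathbf q(x)\neq\mathbf q(y)\}$ has dimension at least $2n-2$.*

**Proof.** Associate with $(x,y)\in\mathcal P$ its level $t$ and the plane spanned by the two gradients. The space of levels and planes has dimension $1+2(n-2)=2n-3$. By (F1), it suffices to find infinitely many admissible pairs over each point of a nonempty open subset of this space.

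For an $n\times2$ matrix $V$ of rank two, put

$$G_{t,V}(\xi)=\max_{x\in C_t}\langle V\xi,x\rangle^2. \tag{8}$$

Let $B\ge G_{t,V}$ and $A=VB^{-1}V^{\mathsf T}$. Then $A[x]=\max_{\xi\ne0}\langle V\xi,x\rangle^2/B[\xi]\le1$ on $C_t$. If $\xi\in\mathcal T(B)$ and $x$ is a maximizer in (8), then $A[x]=1$ and $\nabla f(x)$ is parallel to $V\xi$. So, for ordinary $t\in I$, each contact pair gives an element of $\mathcal P$ over $(t,\operatorname{range}V)$, which determines the contact pair up to signs. Item 1 now follows from Lemma 2.4.

For item 2, scale $Q$ so that $\mu_Q(t_0)=1$. Choose $x^1,x^2\in S_Q(t_0)$ with different images under $\mathbf q$. They are independent. Put

$$V_0=(Qx^1,Qx^2),\qquad G_0=G_{t_0,V_0},\qquad B_0=V_0^{\mathsf T}Q^{-1}V_0 .$$

The Cauchy–Schwarz inequality gives $B_0\ge G_0$. It also shows that for $\xi\in\mathcal T(B_0)$, every maximizer $x$ in (8) belongs to $S_Q(t_0)$ and equals $\pm Q^{-1}V_0\xi/\sqrt{B_0[\xi]}$. Thus the *label* $\mathbf q(x)$ is a continuous function of $\xi\in\mathcal T(B_0)$ with finitely many values. The two basis vectors belong to $\mathcal T(B_0)$ and have different labels.

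Choose $\xi_1,\xi_2\in\mathcal T(B_0)$ with different labels and at minimal angle. No point of $\mathcal T(B_0)$ lies strictly between them. So there is a quadratic form $\chi$ on $\mathbb R^2$ that is nonnegative on $\mathcal T(B_0)$ and vanishes there only at $\pm\xi_1,\pm\xi_2$. For $Y_0=\xi_1\xi_1^{\mathsf T}+\xi_2\xi_2^{\mathsf T}$ we have $B(G_0,Y_0)=B_0$.

Let $(t,V,Y)\to(t_0,V_0,Y_0)$, and write $Y=\int\xi\xi^{\mathsf T}d\nu$ with a positive measure $\nu$ on $\mathcal T(B(G_{t,V},Y))$. Every weak limit of these measures is carried by $\mathcal T(B_0)$ and represents $Y_0$. It integrates $\chi$ to zero, so it is carried by $\pm\xi_1,\pm\xi_2$, and it charges both directions.

Hence $B(G_{t,V},Y)$ has a contact pair tending to $(\xi_1,\xi_2)$. The images under $\mathbf q$ of the corresponding maximizers tend to the two labels. These images are therefore different for all $(t,V)$ near $(t_0,V_0)$ and all $Y$ in a ball $\mathcal Y$ around $Y_0$.

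The ball $\mathcal Y$ contains some $Y_1$ with $\operatorname{tr}(\chi Y_1)<0$, and then $B(G_0,Y_1)\ne B_0$. For $(t,V)$ close enough to $(t_0,V_0)$, the continuous map $B(G_{t,V},\cdot)$ is thus nonconstant on $\mathcal Y$. It takes infinitely many values, which give infinitely many pairs by item 1 of Lemma 2.4. ⊠

### 4.2 Linearity of the gradient along the fibres

Put $\Pi=(f,e)$ and denote its values by $w=(t,s)$. For functions of $w$, subscripts $t$ and $s$ denote partial derivatives.

**Proposition 4.2** *Let $\mathcal P'\subset\mathcal P$ be semialgebraic of dimension at least $2n-2$. There are an open rectangle $W$ of regular values of $\Pi$, a connected component $U$ of $\Pi^{-1}(W)$, and an analytic map $N$ from $W$ to the symmetric matrices with the following properties. For all $w\in W$, with $\Gamma_w=U\cap\Pi^{-1}(w)$ and $R=N_s$:*

1. *$\Gamma_w$ is a compact connected analytic manifold of dimension $n-2$ that lies in no hyperplane, and $\nabla f(x)=sNx$ on $\Gamma_w$.*
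2. *$R$ is indefinite of rank at least three, $N$ is positive at the nonzero real zeros of $R$, and*
$$\Gamma_w\cup-\Gamma_w=\{x\in\mathbb R^n:\ N[x]=1,\ R[x]=0\}. \tag{9}$$
3. *$N_t\in\operatorname{span}(N,R)$.*
4. *$\mathcal P'$ meets $\Gamma_w\times(\Gamma_w\cup-\Gamma_w)$.*

**Proof.** *Step 1: choice of $W$.* By (3), $\mathcal P'$ is contained in the union of the sets $\Pi^{-1}(w)\times\Pi^{-1}(w)$. For ordinary $t$, the fibre $\Pi^{-1}(w)$ is a proper analytic subset of the connected manifold $X_t$, so it has dimension at most $n-2$. By (F1), there is a rectangle $W$ of regular values over each point of which $\mathcal P'$ has dimension $2n-4$.

The map $\Pi$ is proper. By Ehresmann's theorem, $\Pi^{-1}(W)$ has finitely many components, each fibred over $W$ with compact connected fibres of dimension $n-2$.

If one of these fibres lies in a hyperplane, it is open and closed in the section of $X_t$ by that hyperplane. Since $n\ge3$, this section is connected, so the fibre equals it. Any two such sections of $X_t$ meet. For each $t$, this can therefore happen for at most one $s$. Spanning $\mathbb R^n$ is an open condition on $w$, so we may shrink $W$ until all the fibres span $\mathbb R^n$.

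Shrinking $W$ again, we find components $U,U'$, possibly equal, with fibres $\Gamma_w,\Gamma_w'$, such that $\mathcal P'$ contains a nonempty open subset of $\Gamma_w\times\Gamma'_w$ for every $w\in W$. By analyticity,

$$\langle\nabla f(x),y\rangle=\langle\nabla f(y),x\rangle\qquad\forall x\in\Gamma_w,\ y\in\Gamma'_w. \tag{10}$$

*Step 2: the matrix $N$.* On a smaller $W$, choose analytic sections $y_1(w),\dots,y_n(w)\in\Gamma'_w$ forming a basis, and define $M(w)$ by $M^{\mathsf T}y_i=\nabla f(y_i)$. Relation (10) gives $\nabla f(x)=Mx$ on $\Gamma_w$. Since $\Gamma_w$ spans $\mathbb R^n$, it then gives $\nabla f(y)=M^{\mathsf T}y$ on $\Gamma'_w$.

We claim that $M$ is symmetric. If $\xi$ is tangent to $\Gamma_w$ at $x$, then $M\xi=\nabla^2f(x)\xi$, and

$$\langle Mx,\xi\rangle=\langle\nabla f(x),\xi\rangle=0,\qquad\langle M\xi,x\rangle=\langle\nabla e(x)-\nabla f(x),\xi\rangle=0 .$$

So the alternating form $M-M^{\mathsf T}$ vanishes on each hyperplane $\mathbb Rx\oplus T_x\Gamma_w$. If it is nonzero, it equals $\ell_1\wedge\ell_2$ for independent linear forms $\ell_1,\ell_2$, and $\ell_1d\ell_2=\ell_2d\ell_1$ along $\Gamma_w$. Then $\ell_2/\ell_1$ is constant on an open part of $\Gamma_w$. By analyticity $\Gamma_w$ lies in a hyperplane, a contradiction. With $N=M/s$, item 1 follows.

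*Step 3: the quadrics.* On $U\cup U'$ we have $N(\Pi(x))[x]=1$. We differentiate this identity, using $Nx=\nabla f(x)/s$ and the independence of $\nabla f$ and $\nabla e$. This gives

$$N[x]=1,\qquad R[x]=0,\qquad N_t[x]=-2/s\qquad\text{on }\Gamma_w\cup\Gamma'_w. \tag{11}$$

Suppose that $R$ vanishes identically on $W$. Then $N$ depends only on $t$, and $N[\cdot]=1$ on an open part of $X_t$, hence on all of $X_t$. So $N\succ0$ and $S_N(t)=X_t$. By Lemma 2.2, $e$ is constant on $X_t$, which is false. We may thus assume that $R$ vanishes nowhere on $W$.

If $R$ were semidefinite, or a product of complex linear forms, $\Gamma_w$ would lie in a hyperplane. So $R$ is indefinite of rank at least three. The regular part $\{R[\cdot]=0\}\setminus\ker R$ of its real zero cone is then an $(n-1)$-manifold that is connected up to sign and dense in the cone.

The set $(\mathbb R\setminus\{0\})\Gamma_w$ is closed in $\mathbb R^n\setminus\{0\}$. It is a union of $(n-1)$-manifolds contained in the cone, so it meets the regular part in a relatively open set, which is nonempty. Hence it is the whole cone minus the origin. This proves item 2, and item 4 follows from (9) and (11).

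Finally, $N_t+\frac2sN$ vanishes on the real zero cone of the indefinite form $R$. It is therefore a multiple of $R$, which is item 3. ⊠

### 4.3 The quadrics belong to one pencil

**Proposition 4.3** *In Proposition 4.2, the pencil $\operatorname{span}(N,R)$ does not depend on $w\in W$, and it contains a positive definite form.*

**Proof.** Put $T=R_s$ and $L_w=\operatorname{span}(N,R,T)$. The forms $N$ and $R$ are independent. Differentiating item 3 of Proposition 4.2 with respect to $s$ gives $R_t\in L_w$. Thus

$$N_t,\ N_s,\ R_t,\ R_s\in L_w. \tag{12}$$

*Step 1: $N$ vanishes on $\Sigma=\{x\in\mathbb C^n:R[x]=T[x]=0\}$.* Differentiating $R(\Pi(x))[x]=0$ on $U$, we obtain

$$2Rx+sR_t[x]\,Nx+T[x]\,\nabla e(x)=0\qquad\text{on }\Gamma_w. \tag{13}$$

For fixed $w$ this identity is polynomial in $x$, so it holds on the complex Zariski closure $Z$ of $\Gamma_w$.

The complex variety $\{N[\cdot]=1,\ R[\cdot]=0\}$ is a finite double cover of the irreducible variety $\{R[\cdot]=0,\ N[\cdot]\ne0\}\subset\mathbb{CP}^{n-1}$, which has dimension $n-2$. The image of $Z$ is closed and has the same dimension, so it is everything.

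Consequently, if $x\in\Sigma$ and $N[x]\ne0$, we may scale $x$ to lie in $Z$. Then (13) reads $2Rx+sR_t[x]Nx=0$. Pairing with $x$ gives $R_t[x]=0$, and hence $Rx=0$. Every irreducible component of $\Sigma$ has codimension at most two, whereas $\ker R$ has codimension at least three. So $N$ vanishes on $\Sigma$.

*Step 2: a dichotomy.* By Step 1 and item 2 of Proposition 4.2, $R$ and $T$ have no common real zero except $0$. By (F2), $\operatorname{span}(R,T)=\operatorname{span}(R,E)$ with $E\succ0$.

Diagonalize $R$ relative to $E$. The differentials of $R$ and $E$ are dependent only on the complexified eigenspaces. If no eigenspace is a hyperplane, the eigenspaces meet $\Sigma$ in codimension at least three in $\mathbb C^n$. Then (F3) and Step 1 give $N\in\operatorname{span}(R,T)$.

Suppose that $N\in\operatorname{span}(R,T)$ for all $w$. Then $L_w=\operatorname{span}(N,R)$ contains $E$ and is constant by (12), so the proof is complete.

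Otherwise, after shrinking $W$, we have $\dim L_w=3$ everywhere and one eigenspace is a hyperplane $\ker\ell$. Its eigenvalue is nonzero because $\operatorname{rank}R\ge3$. Thus

$$\operatorname{span}(R,T)=\operatorname{span}(R,\ell^2),\qquad R\text{ is definite on }\ker\ell, \tag{14}$$

and $\ell$ can be chosen analytic in $w$. The remaining steps exclude this case.

*Step 3: a normal form.* The restriction of $R$ to $\ker\ell$ is squarefree, since $n-1\ge2$. So Step 1 gives $N=\beta R+\ell m$, with a scalar $\beta$ and a linear form $m\notin\mathbb R\ell$, both analytic in $w$. Hence $L_w=\operatorname{span}(R,\ell m,\ell^2)$.

Let $\partial$ be either partial derivative. By (12), $\partial(\ell m)\in L_w$, so $m\,\partial\ell$ is a multiple of $R$ on $\ker\ell$. On this space $R$ is definite and $m$ has a nontrivial zero. The multiple is therefore zero, which gives $\partial\ell\in\mathbb R\ell$. We may thus take $\ell$ constant. By (12), $L_w=\operatorname{span}(N,R,\ell^2)$ is then a fixed space $L$.

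Completing squares, we find linear coordinates $x=(x',y,z)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, with $z=\ell$, in which

$$L=\operatorname{span}(q,\ yz,\ z^2),\qquad q=\|x'\|^2+y^2 .$$

By (14), $z$ does not vanish on $U$, and we may assume that $z>0$ there. Then $\Gamma_w$ is the part of (9) where $z>0$, which is invariant under orthogonal transformations of $x'$. So $f$ has the same invariance on $U$, hence everywhere, and $f=P_0(q,y,z)$ for a polynomial $P_0$.

Put $p=(q,yz)$. We may write $f=F(p,z)$, where $F$ is a polynomial in $p$ and a Laurent polynomial in $z$. Write also

$$N[x]=\langle\nu(w),p\rangle+\omega(w)z^2 .$$

The vectors $\nu,\nu_s\in\mathbb R^2$ are independent, because $N,R,z^2$ form a basis of $L$. Solving (9), we obtain

$$p=b(w)+z^2d(w)\qquad\text{on }\Gamma_w, \tag{15}$$

where

$$\langle\nu,b\rangle=1,\qquad\langle\nu_s,b\rangle=0,\qquad\langle\nu,d\rangle=-\omega,\qquad\langle\nu_s,d\rangle=-\omega_s .$$

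By (14), $T=c_1R+c_2z^2$ with $c_2\ne0$. We differentiate the four relations above, using this identity and $N_t\in\operatorname{span}(N,R)$. The result is

$$b_s=0,\qquad\langle\nu,d_s\rangle=\langle\nu,d_t\rangle=0,\qquad\langle\nu_s,d_s\rangle=-c_2\ne0 .$$

So $b=b(t)$, and $d$ has rank one. For small $W$, its image is a connected analytic arc, of which each $d(t,\cdot)$ parametrizes a subarc. This arc is not a segment, since the direction of its normal $\nu$ varies with $s$. Let $\Delta\subset\mathbb C^2$ be its Zariski closure. It is irreducible, and it is also the closure of every subarc.

The coordinate $z$ is not constant on $\Gamma_w$. Otherwise (15) would make $y/z$ constant, and $\Gamma_w$ would lie in a hyperplane. The identity $f=t$ on $\Gamma_w$ therefore extends to

$$F\big(b(t)+z^2\delta,\ z\big)=t\qquad\forall\delta\in\Delta,\quad\forall z\in\mathbb C\setminus\{0\}, \tag{16}$$

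for all $t$ in an interval. In particular $\Delta\neq\mathbb C^2$, so $\Delta$ is an irreducible curve of degree at least two.

*Step 4: the contradiction.* Let $t\ne t'$. By (16), $b(t)\ne b(t')$, and no two distinct points of $\Delta$ differ by a complex multiple of $b(t)-b(t')$. But an irreducible curve of degree at least two has secants in every direction, except possibly those of its finitely many points at infinity. By continuity, $b(t)$ stays on a line for $t$ in some interval.

After a real linear change of the coordinates $p=(p_1,p_2)$, we have $b(t)=(\tau(t),c)$ with $\tau$ injective and $c$ constant. Now $p_1,p_2$ are independent linear combinations of $q$ and $yz$. The second coordinate is injective on $\Delta$. So $\Delta$ is, up to finitely many points, the graph $\delta_1=h(\delta_2)$ of a rational function $h$ that is not affine.

The expression $F((\tau,c)+z^2\delta,z)$ is a polynomial in $\tau$, and (16) prescribes it at infinitely many points. It is thus a nonconstant polynomial $\vartheta(\tau)$ independent of $(\delta,z)$. Hence

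$$P_0(q,y,z)=\vartheta\Big(p_1-z^2h\Big(\frac{p_2-c}{z^2}\Big)\Big).$$

Since $\mathbb C[q,y,z]$ is integrally closed, $z^2h((p_2-c)/z^2)$ is a polynomial in $(q,y,z)$. Setting $z=1$ shows that $h$ is a polynomial, of degree $k\ge2$. Multiplying by $z^{2k-2}$ and setting $z=0$ shows that $p_2-c$ vanishes when $z=0$.

So $c=0$ and $p_2=\lambda yz$ with $\lambda\ne0$. By (15), $\lambda y=d_2(w)z$ on $\Gamma_w$. Thus $\Gamma_w$ lies in a hyperplane, a contradiction. ⊠

### 4.4 End of the proof of Theorem 3.3

*The form of $f$.* Apply Propositions 4.2 and 4.3 to $\mathcal P'=\mathcal P$, as Lemma 4.1 permits. Choose a basis $q_1,q_2$ of the pencil, written as in (4). Since $\nabla f=sNx$ on the open set $U$, we have $df\wedge dq_1\wedge dq_2=0$ identically. So $f$ is constant on the components of the regular fibres of $\mathbf q$.

If $\lambda_k<c<\lambda_{k+1}$ and $r>0$, the fibre over $(r,cr)$ is regular and diffeomorphic to $S^{k-1}\times S^{n-k-1}$. These fibres fill an open set. Changing the sign of $x_i$ preserves their components, unless $(k,i)=(1,1)$ or $(k,i)=(n-1,n)$. It follows that $f$ is:

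- even in each of $x_2,\dots,x_{n-1}$;
- even in $x_1$, unless $\lambda_2=\lambda_n$;
- even in $x_n$, unless $\lambda_1=\lambda_{n-1}$.

The two exceptions cannot occur together. If neither occurs, then $f=\tilde P(x_1^2,\dots,x_n^2)$, and $\nabla\tilde P$ lies in the span of $(1,\dots,1)$ and $(\lambda_1,\dots,\lambda_n)$. Hence $f=P(q_1,q_2)$.

If $\lambda_2=\lambda_n$, we may replace $q_2$ by $x_1^2$. The same argument in the variables $x_1,x_2^2,\dots,x_n^2$ gives $f=P(q_1,x_1)$. The other exception is symmetric. This proves (5).

Condition (b) is part of property (C), so only (a) remains.

*Convexity of $D_t$.* Let $t\in I$ be ordinary, let $\alpha\in\operatorname{int}\Lambda^*$, and put $Q=Q_\alpha$. We claim that $\mathbf q(S_Q(t))$ is a single point.

This set is a semialgebraic subset of a line. If it is infinite, it contains a segment. By (6), $S_Q(t)\cup-S_Q(t)$ then contains an open part of an ellipsoid, so $\dim S_Q(t)=n-1$. By analyticity $S_Q(t)=X_t$, and Lemma 2.2 contradicts the fact that $t$ is ordinary.

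Suppose that the set is finite with at least two points. By Lemma 4.1, Proposition 4.2 applies to $\mathcal P'=\{(x,y)\in\mathcal P:\mathbf q(x)\ne\mathbf q(y)\}$. Both $f$ and $e$ are polynomials in $(q_1,q_2)$, or both are polynomials in $(q_1,\ell)$. Their gradients are independent on the resulting fibre $\Gamma_w$, so $\nabla q_1,\nabla q_2\in\operatorname{span}(\nabla f,\nabla e)$ there. Thus $\mathbf q$ is constant on $\Gamma_w\cup-\Gamma_w$. This contradicts item 4 of Proposition 4.2 and proves the claim.

Consider now the closed convex set $\tilde D=\operatorname{conv}\mathbf q(C_t)-\Lambda$. Each of its boundary points lies in a face exposed by some nonzero $\alpha\in\Lambda^*$. If $\alpha$ is interior to $\Lambda^*$, the claim shows that this face is a point of $\mathbf q(C_t)$. Otherwise the face is a half-line with direction in $-\Lambda$. Its endpoint is an extreme point of $\tilde D$, and so belongs to $\mathbf q(C_t)$.

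Thus the boundary of $\tilde D$ lies in $D_t$. Every point of $\tilde D$ is a boundary point minus an element of $\Lambda$, so $D_t=\tilde D$ is convex.

Finally, for an arbitrary $t\in I$, compactness shows that $D_t$ is the intersection of the sets $D_{t'}$ over the ordinary levels $t'>t$ in $I$. So it is convex as well. ⊠

### 4.5 Conclusion

For a convex polynomial in at least three variables with a unique minimizer, concavity of the canonical conditioner for all Euclidean norms has only two sources: homothety of the sublevel sets, and the hidden convexity of a pencil of quadratic forms. For any other such polynomial, and any interval of levels, some Euclidean norm makes the conditioner nonconcave on that interval.

Two cases are not settled here. The first is $n=2$, where the regular fibres of $(f,e)$ are finite and the proof of Proposition 4.2 does not apply. The second is that of analytic functions in dimension $n\ge3$. Remark 3.7 shows that curves of quadratic forms then appear in addition to pencils, and we do not know whether Propositions 3.1 and 3.2 account for all the examples.
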